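# Constant-Factor Clustering into at Most k Clusters under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existential constraint requires every cluster to contain a given number of objects from a given set of pivots. We study clustering into *at most k* clusters under many such constraints, none of which may be violated. When the pivot sets are pairwise disjoint or nested, we give deterministic polynomial-time algorithms for k-median and k-means whose approximation ratios are absolute constants. The ratios do not depend on k, the metric, the thresholds, or the number of constraints. More generally, the result holds whenever each cluster must contain a basis of a given matroid. The algorithm has two main phases: *pricing* missing pivots, which strengthens a linear relaxation, and *closing* some clusters so that their pivots can be relayed to the others. We also show that with three overlapping pivot sets, or with one summation constraint, k-means in the plane is NP-hard to approximate within $n^{1/4}$.

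## 1 Introduction

Users of cluster analysis often know what makes a cluster acceptable. A service district may need enough customers of each kind, and a published group of records may need to be both large and varied. Tung, Han, Lakshmanan and Ng [THLN01] formulated such requirements as hard constraints on each cluster. They gave a local search method for one existential constraint and noted that it extends to several constraints with disjoint pivot sets. Their method has no approximation guarantee. We ask whether all the constraints can be met at a cost close to the optimum.

Let $D$ be a set of $n$ objects in a metric space with distance $d$. Fix an integer $z\ge1$ and put $\delta=d^z$. The cases $z=1$ and $z=2$ are k-median and k-means. Representatives come from a given finite set, or from the whole space when it is Euclidean. The input values of $\delta$ are rational.

**Matroid-Constrained Clustering (MCC):** Given $D$, an integer $k\ge1$, and an independence oracle for a matroid $\mathcal M$ on $D$, partition $D$ into at most $k$ clusters $Cl_i$, *each containing a basis of $\mathcal M$*, and choose representatives $rep_i$ to minimize
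$$DISP=\sum_i\sum_{e\in Cl_i}\delta(e,rep_i).$$
We write $OPT$ for the minimum.

**Theorem 1.** *For every fixed integer $z\ge1$, a deterministic polynomial-time algorithm finds a feasible solution of MCC with $DISP\le C_z\cdot OPT$, where $C_z$ depends only on $z$.*

As is usual for clustering with lower bounds [AS21], both the algorithm and the optimum may use fewer than $k$ clusters. The formulation of [THLN01] asks for exactly $k$, and Theorem 1 does not cover that version.

Section 2 lists constraints that MCC expresses, and Section 3 reviews earlier work. Section 4 explains the main difficulties. Section 5 selects the representatives. Section 6 shows that they can be supplied with pivots cheaply, which proves Theorem 1. Section 7 discusses other SQL aggregate constraints, and Section 8 concludes.

## 2 A Taxonomy of Matroid Constraints

**Definition 1 (Existential Constraints [THLN01]).** A pivot set $W\subseteq D$ and a positive integer $c$ define the constraint $|Cl\cap W|\ge c$. □

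A set *spans* $\mathcal M$ if it contains a basis. Each of the following requirements says that a cluster spans a matroid. We assume that $D$ itself meets the requirement, since otherwise no solution exists.

1. **Disjoint or nested pivot sets.** Consider any number of constraints $(W_j,c_j)$ such that any two pivot sets are disjoint or nested. The sets $Y$ with $|Y\cap W_j|\le|W_j|-c_j$ for all $j$ form a laminar matroid. A cluster meets all the constraints iff its complement is independent, that is, iff it spans the dual matroid.

2. **Distinct values.** Every cluster must contain at least $c$ distinct values of an attribute. The rank of a set is the smaller of $c$ and its number of distinct values.

3. **Overlapping pivot sets without double counting.** The sets $W_j$ are arbitrary, but each object may be counted toward only one constraint. The matroid is the transversal matroid with $c_j$ places for $W_j$.

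4. **Any of the above together with $count(Cl)\ge L$.** Truncate the dual matroid to rank at most $n-L$.

Theorem 1 gives the same constant in all these cases.

## 3 Related Work

The most studied case is the single constraint $count(Cl)\ge c$, for which Bradley, Bennett and Demiriz gave a k-means heuristic [BBD00]. For k-median, constant ratios follow from work on lower-bounded facility location by Svitkina [Svi10], Ahmadian and Swamy [AS12], and Li [Li19]; see [AS21]. Arutyunova and Schmidt [AS21] explain why those methods fail for squared distances. For k-means they obtain a constant ratio by violating the bound or by assigning objects more than once. Constant ratios without violation are known in time exponential in $k$ [BCFN19, BFS21]. We know of no published polynomial-time constant ratio for k-means without violation, even for this single constraint.

For several disjoint pivot sets, Rösner and Schmidt [RS18] give a constant ratio for k-center. For k-median, the closest result is that of Dai, Makarychev and Vakilian [DMV22]. It allows arbitrary constraints on the counts of $m$ disjoint groups, and has ratio $O(\log k)$ and running time $n^{O(m)}$. For existential constraints, Theorem 1 makes the ratio constant and the time polynomial in $m$, and it also covers k-means.

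We use several known ideas. Compressing the data until every site is partly full follows [GMM00, KM00], and treating closed sites as suppliers follows [Svi10]. The filtering in Section 5.2 is from [CGTS99]. Rounding inside the ellipsoid method goes back to [CFLP00] and was used for capacitated facility location in [ASS14]. Dai and Li [DL26] derive valid inequalities from auxiliary penalty problems for capacitated k-median. Shortest paths under squared lengths are studied in [CMS20]. The new ingredients are the inequality of Lemma 4, a closing rule that does not look at the matroid, and the supply argument of Section 6.

We use the following results without proof.

**Fact A** [GT08]. For fixed $z$, unconstrained clustering has a deterministic polynomial-time constant-factor approximation. (In Euclidean space, restricting representatives to data points loses at most a factor $2^z$.)

**Fact B** (Edmonds and others; see [Sch03]). The convex hull of the common independent sets of two matroids is the intersection of their independence polytopes. A minimum-weight common independent set of any given size can be found in polynomial time. The base polytope of a matroid has a polynomial-time separation algorithm.

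**Fact C** (Kundu and Lawler [KL73]). Let $I$ and $J$ be common independent sets of matroids $\mathcal M_1$ and $\mathcal M_2$. Then some common independent set $I^*\subseteq I\cup J$ spans $I$ in $\mathcal M_1$ and spans $J$ in $\mathcal M_2$.

## 4 Why Hard Constraints Resist Rounding

Suppose that every cluster needs $c$ pivots, and that two locations at distance 1 hold $c-1$ pivots each. A linear relaxation opens each location to the extent $1-1/c$ and pays less than 2. A real solution centered at these locations closes one of them and pays $c-1$. A *rare* closing in the relaxation can therefore hide a shortage that is almost always present.

Squared distances cause a second difficulty. Sending a pivot over distance $t$ costs $t^2$. If clusters lie at unit spacing along the way, each can hand one pivot to the next, at total cost $t$. The optimum may use such relays, so we must use them too. However, a cluster can hand over only the pivots it holds.

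Finally, one choice of closed clusters must serve all the constraints at once.

We charge each missing pivot according to the relay distance within which closings cease to be rare. A valid inequality forces the relaxation to cover these charges. The charges then pay for relaying pivots from the clusters that we close.

Let $r$ be the rank of $\mathcal M$ and $\mathcal B$ its base polytope. By Fact A we may assume $r\ge1$. We set
$$\kappa=2^{z-1},\qquad \gamma=\frac1{4\kappa},\qquad \beta=\frac1{80z},\qquad \theta=\frac\beta4 .$$
We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $z$. We often use the inequality $\delta(a,b)\le\kappa(\delta(a,e)+\delta(e,b))$.

## 5 Selecting the Representatives

### 5.1 Compressing the Data into Sites

**Lemma 1.** *In polynomial time we can find a set $V$ of at most $k$ distinct representatives, called sites, and a map $s:D\to V$ such that $\sum_e\delta(e,s(e))\lesssim OPT$ and every site $v$ receives $n_v\ge r/2$ objects.*

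**Proof:** Let $R(x)$ be the least radius of a closed ball around $x$ that holds at least $r/2$ objects. The function $R$ is 1-Lipschitz. An optimal cluster with representative $o$ has at least $r$ objects, so at least half of them are at distance at least $R(o)$ from $o$. Since $R(e)\le d(e,o)+R(o)$, it follows that $\sum_eR(e)^z\lesssim OPT$.

Let $V_0$ be the representatives given by Fact A. Scan them by increasing $R$, and keep $v$ if its distance to every site kept so far exceeds $2R(v)$. Let $s(e)$ be a nearest kept site. Every object within $R(v)$ of a kept site $v$ is mapped to $v$, so $n_v\ge r/2$. If $v_0\in V_0$ is nearest to $e$, then
$$d(e,s(e))\le d(e,v_0)+2R(v_0)\le3d(e,v_0)+2R(e).$$
Taking $z$-th powers and summing proves the lemma. □

From now on, each object $e$ is regarded as located at $s(e)$, while $OPT$ and $DISP$ still refer to the original positions. For nonempty $S\subseteq V$, define
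$$Near(S)=\sum_{v\in V}n_v\,\delta(v,S),\qquad Core(S)=\min\sum_{a\in S}\sum_{e\in B_a}\delta(e,a).$$
The minimum is over pairwise disjoint bases $(B_a)_{a\in S}$, and is infinite if there are none.

Computing $Core(S)$ is a matroid intersection problem on the pairs $(a,e)$. One matroid is the direct sum of a copy of $\mathcal M$ for each $a$. The other allows each object to be used once. Let $\Phi=\min_S\,(Near(S)+Core(S))$.

**Lemma 2.** *We have $\Phi\lesssim OPT$. From any $S$ with finite $Core(S)$ we can compute a feasible clustering with $DISP\lesssim OPT+Near(S)+Core(S)$.*

**Proof:** Replace each optimal representative $o$ by its nearest site $\hat o$. For $e$ in the cluster of $o$, we have $d(s(e),\hat o)\le2d(s(e),o)$. By Lemma 1, the $z$-th powers of these distances sum to $\lesssim OPT$. Let $S$ consist of the sites $\hat o$, and give each a basis from one cluster mapped to it. This proves the first claim.

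For the second claim, assign $B_a$ to $a$ and every other object to its nearest site in $S$. Then return the objects to their original positions and use Lemma 1. □

Since $|V|\le k$, the bound on the number of clusters now holds automatically.

### 5.2 Fractional Solutions and Hubs

Fix a guess $\Gamma$ for $\Phi$. We use nonnegative variables $y_b$ for opening site $b$, $u_{vb}$ for connecting site $v$ to $b$, and $x_{be}$ for placing $e$ in the basis of $b$. Write $C_v=\sum_bu_{vb}\delta(v,b)$. The relaxation is
$$
\begin{gathered}
u_{vb}\le y_b\le1,\qquad \sum_bu_{vb}=1,\qquad x_b\in y_b\mathcal B,\qquad \sum_bx_{be}\le1,\\
\sum_vn_vC_v+\sum_{b,e}x_{be}\delta(e,b)\le\Gamma .
\end{gathered}\tag{LP}
$$
If $\Gamma\ge\Phi$, then (LP) has an integral point.

Fix a rational point $(x,y,u)$ of (LP), called the *current point*. Scan the sites by increasing $C_v$. If an earlier hub $a$ satisfies $\delta(v,a)\le2^zC_v/\theta$, attach $v$ to one such hub. Otherwise make $v$ a *hub*, attached to itself. Let $A$ be the set of hubs.

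Let $nn(a)$ be the nearest other hub to $a$, with ties broken by a fixed order on unordered pairs. Put
$$U_a=\{b\in V: d(a,b)<d(a,nn(a))/2\},\qquad f_a=\delta(a,nn(a))\sum_{v\text{ attached to }a}n_v .$$
The sets $U_a$ are disjoint. If there is only one hub, put $U_a=V$ and $f_a=0$.

Among the sites attached to $a$, let $v(a)$ minimize $\sum_{b\notin U_a}u_{vb}$. Define
$$p_a=\sum_{b\notin U_a}u_{v(a)b},\qquad 
\Lambda=\kappa\Big(\sum_{b,e}x_{be}\delta(e,b)+r\sum_{a\in A}\sum_{b\in U_a}u_{v(a)b}\,\delta(a,b)\Big).$$
We call $p_a$ the *mass* of $a$. It measures the extent to which the relaxation closes $a$.

With $A$, $U_a$ and $v(a)$ held fixed, $p_a$ and $\Lambda$ are linear functions of the variables. We write $p'_a$ and $\Lambda'$ for their values at another point $(x',y',u')$.

**Lemma 3.**

(i) *At the current point, $p_a\le\theta$ for all $a$. Moreover, $\sum_vn_v\delta(v,\text{hub of }v)$, $\sum_ap_af_a$ and $\Lambda$ are all $\lesssim\Gamma$.*

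(ii) *For every point $(x',y',u')$ of (LP), there are vectors $\bar x_a\in(1-p'_a)\mathcal B$ with $\sum_a\bar x_{ae}\le1$ and $\sum_{a,e}\bar x_{ae}\delta(e,a)\le\Lambda'$. If the point is integral, so are all $\bar x_a$ and $p'_a$.*

**Proof:** (i) Distinct hubs $a,a'$ satisfy $\delta(a,a')>2^zC_a/\theta$. Hence $\delta(a,b)>C_a/\theta$ for $b\notin U_a$, and Markov's inequality gives $p_a\le\sum_{b\notin U_a}u_{ab}\le\theta$.

If $v$ is attached to $a$, then $\delta(v,a)\lesssim C_v$, which bounds the first sum. For $b\notin U_a$,
$$\delta(a,nn(a))\le2^z\delta(a,b)\lesssim C_v+\delta(v,b).$$
Multiplying by $u_{vb}$ and summing over these $b$ gives $p_a\delta(a,nn(a))\lesssim C_v$, by the choice of $v(a)$. This bounds the second sum. Finally, $r\le2n_{v(a)}$, the sites $v(a)$ are distinct, and $\sum_bu_{v(a)b}\delta(a,b)\lesssim C_{v(a)}$. This bounds $\Lambda$.

(ii) Take $\bar x_a=\sum_{b\in U_a,\ y'_b>0}(u'_{v(a)b}/y'_b)\,x'_b$. The coefficients are at most 1 and the sets $U_a$ are disjoint, so $\sum_a\bar x_{ae}\le1$. The cost bound follows from $\delta(e,a)\le\kappa(\delta(e,b)+\delta(a,b))$ and $\sum_ex'_{be}=ry'_b$. □

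### 5.3 Pricing Missing Pivots

**Definition 2 (Relay Distance and Radius).** The *relay distance* $\lambda$ is the shortest-path metric of the complete graph on $A$ with edge weights $\delta$. If the total mass is at least $\beta$, the *radius* $\rho(a)$ is the least $t$ such that the hubs $b$ with $\lambda(a,b)\le t$ have total mass at least $\beta$. Otherwise every hub has radius
$$\rho_\infty=\big(6\kappa(n+r|V|)\Delta+1\big)/\gamma,$$
where $\Delta$ is the largest value of $\delta$ on $V$. □

In both cases $\rho$ is positive and 1-Lipschitz with respect to $\lambda$. Also, the hubs at relay distance strictly less than $\rho(a)$ from $a$ have total mass less than $\beta$. The constant $\rho_\infty$ is chosen so that $\gamma\rho_\infty>6\Lambda$.

Now consider a *penalty problem* in which every hub is open but may be short of pivots. Choose disjoint independent sets $(X_a)_{a\in A}$ minimizing
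$$P=\sum_aP_a,\qquad P_a=\sum_{e\in X_a}\delta(e,a)+\gamma\rho(a)\,(r-|X_a|).$$
Fact B solves this problem in polynomial time. For an optimal solution, let
$$G_v=\sum_{a:\ \lambda(a,v)<\rho(a)}P_a\qquad(v\in A).$$

The next lemma says that, up to constants, closing a hub can save only the cost incurred near it.

**Lemma 4.** *Every integral point of (LP) satisfies*
$$P\le3\Lambda'+2\sum_{v\in A}G_v\,p'_v .\tag{1}$$
*If the current point satisfies (1), then $P\le6\Lambda$.*

**Proof:** Take an integral point and let $Z'=\{a:p'_a=1\}$. By Lemma 3(ii), the hubs $b\notin Z'$ have disjoint bases $B_b$ of total cost at most $\Lambda'$. Define
$$h(a)=\min\{\rho(a),\lambda(a,Z')\},\qquad\varphi(a)=h(a)/\rho(a),$$
where $\lambda(a,\emptyset)=\infty$. Choose $\tau$ uniformly in $(0,1)$. Call $a$ *inner* if $\varphi(a)<\tau$, and *outer* otherwise. Every hub of $Z'$ is inner.

We build a solution of the penalty problem. An inner hub $a$ receives $X_a$. An outer hub $b$ receives $B_b$, except for the objects given to inner hubs.

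An object $e\in X_a\cap B_b$ is withheld from $b$ with probability $\max\{0,\varphi(b)-\varphi(a)\}$, and the penalty is then $\gamma\rho(b)$. Both $h$ and $\rho$ are 1-Lipschitz, and $0\le\varphi\le1$. Therefore
$$
\begin{aligned}
\rho(b)(\varphi(b)-\varphi(a))&=h(b)-h(a)+(\rho(a)-\rho(b))\varphi(a)\\
&\le2\lambda(a,b)\le2\kappa\big(\delta(e,a)+\delta(e,b)\big).
\end{aligned}
$$
Each object lies in at most one $X_a$ and at most one $B_b$. The expected penalty at outer hubs is thus at most $2\kappa\gamma(P+\Lambda')=(P+\Lambda')/2$.

An inner hub $a$ has $\lambda(a,v)<\rho(a)$ for some $v\in Z'$, so the inner hubs cost at most $\sum_{v\in Z'}G_v$. Since $P$ is optimal,
$$P\le\sum_{v\in Z'}G_v+\Lambda'+\tfrac12(P+\Lambda'),$$
which is (1).

At the current point,
$$\sum_vG_vp_v=\sum_aP_a\sum_{v:\ \lambda(a,v)<\rho(a)}p_v\le\beta P\le P/4.$$
So (1) gives $P\le3\Lambda+P/2$. □

If the current point violates (1), we use (1) as a cutting plane. Until Section 6.3, assume that it satisfies (1). Then $P\lesssim\Gamma$.

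If the total mass is less than $\beta$, then $P<\gamma\rho_\infty$, so every $X_a$ is a basis. The set $S=A$ then has $Near(S)+Core(S)\lesssim\Gamma$, and we are done. We therefore also assume that the total mass is at least $\beta$.

### 5.4 Closing Hubs

**Trees.** Scan the hubs by increasing radius. Make $a$ a *root* if $\lambda(a,g)>2\rho(a)$ for every earlier root $g$. Take a shortest-path forest from the roots, with edge weights $\delta$. The *depth* of $a$ is its relay distance to the nearest root, and is at most $2\rho(a)$. Every hub within relay distance $\rho(g)$ of a root $g$ belongs to the tree of $g$.

**Layers.** For $a$ in the tree of $g$, let $\ell(a)$ be the least integer $i\ge0$ such that the depth of $a$ is at most $2^i\rho(g)$. Layer 0 of each tree has mass at least $\beta$. The Lipschitz property gives $\rho(g)\le3\rho(a)$. Together with the bound on depth, this yields
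$$2^{\ell(a)}\rho(g)\le4\rho(a).\tag{2}$$

**Blocks.** List the hubs of each tree by increasing layer, and within a layer by a fixed preorder of the tree. Cut the list into consecutive blocks, ending a block as soon as its mass reaches $\beta$. Such a block is *complete*, and only the last block can be incomplete. Every block has mass less than $2\beta$. The first block is complete and lies in layer 0.

**Donors.** Independently in each complete block, *select* one hub with probability proportional to its mass. The *donor* of a hub $a$ is the hub selected in the preceding block, or in the block of $a$ if that block is first. The donor's layer is at most $\ell(a)$.

**Closing.** Along the sequence $a,nn(a),nn(nn(a)),\dots$ the steps never get longer, and the sequence ends in a pair of mutual nearest neighbors. In each such pair, *protect* one hub with the larger value of $f$. Close every selected hub, except that if a protected hub is selected, close its partner instead. Let $S$ be the set of hubs left open. It contains all protected hubs.

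**Lemma 5.** *The selections can be made deterministically in polynomial time so that $Near(S)\lesssim\Gamma$.*

**Proof:** Let $j_a$ be the number of closed hubs before the first open one in the sequence $a,nn(a),\dots$. These hubs are distinct, and $d(a,S)\le j_a\,d(a,nn(a))$. By Lemma 3(i),
$$Near(S)\lesssim\Gamma+\sum_af_a\,j_a^z .$$

Obtain $\tilde p$ from $p$ by moving the mass of each protected hub to its partner. Then $\tilde p_a\le2\theta=\beta/2$ and $\sum_a\tilde p_af_a\le\sum_ap_af_a$. Any set $Y$ of hubs is entirely selected with probability at most $\prod_{a\in Y}(p_a/\beta)$. A union bound shows that $Y$ is entirely closed with probability at most $\prod_{a\in Y}(\tilde p_a/\beta)$. Hence $\Pr[j_a\ge j]\le(\tilde p_a/\beta)\,2^{1-j}$ for $j\ge1$, and
$$\mathbb E\sum_af_aj_a^z\lesssim\sum_a\tilde p_af_a\lesssim\Gamma .$$

In each sequence, at most one hub can be closed by two different selections. So $\Pr[j_a\ge j]$ is a signed sum of at most three products over blocks, and this remains true after some selections are fixed. The method of conditional expectations applies. □

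## 6 Restoring the Constraint by Pivot Movement

We now show that $Core(S)\lesssim\Gamma$ for every outcome of the selections. The constructions in Sections 6.1 and 6.2 serve only the analysis. The algorithm computes $Core(S)$ directly by Fact B.

### 6.1 Short Routes with Low Congestion

A *route* from $a$ is a sequence of hubs $a=w_0,w_1,\dots,w_t$ with $w_t$ closed. Its *stops* are $w_1,\dots,w_t$, and its *length* is $\sum_i\delta(w_{i-1},w_i)$.

**Lemma 6.** *Each open hub $a$ has a random route, with rational probabilities, such that:*

(i) *its length is always $\lesssim\rho(a)$;*

(ii) *for every hub $b$, we have $\sum_{a\in S}p_a\,\mathbb E[\text{number of stops of the route from }a\text{ at }b]\le1/2$.*

**Proof:** Let $a$ be in the tree of $g$, let $i=\ell(a)$, and let $o$ be the donor of $a$. The route follows the tree path from $a$ to $o$, but stops less often in shallow layers, which many routes may cross.

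Consider the interior vertices of this path, other than the vertex nearest the root. For $0\le j\le i$, those in layer $j$ form at most two runs of consecutive vertices, one ascending and one descending. In each run, stop at every $s_j$-th vertex, starting from a uniformly random offset, where
$$s_j=\lceil2^{(i-j)/z}\rceil .$$
Each vertex of the run is a stop with probability $1/s_j$. The last stop is $o$, or its partner if $o$ is protected.

(i) First suppose that the route ends at $o$. Assign each edge of the path to the layer of its deeper endpoint. The edges of layer $j$ have total $\delta$-weight at most $2\cdot2^j\rho(g)$. A *hop*, meaning the part of the path between consecutive hubs of the route, contains at most $2s_j$ of them.

Let $d_{tj}$ be the total $d$-length of the layer-$j$ edges in hop $t$. By convexity and (2),
$$\sum_td_{tj}^z\le(2s_j)^{z-1}\,2^{j+1}\rho(g)\lesssim2^{-(i-j)/z}\rho(a).$$
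Minkowski's inequality gives
$$\Big(\sum_t\Big(\sum_jd_{tj}\Big)^z\Big)^{1/z}\le\sum_{j\le i}\Big(\sum_td_{tj}^z\Big)^{1/z}\lesssim\rho(a)^{1/z}.$$
By the triangle inequality, the route has length $\lesssim\rho(a)$.

If $o$ is protected, the last hop is extended to $nn(o)$. Since $p_o<\beta$, some other hub lies within relay distance $\rho(o)$ of $o$. Using (2),
$$\delta(o,nn(o))\le\rho(o)\le\rho(a)+\lambda(a,o)\le9\rho(a).$$
The length is therefore still $\lesssim\rho(a)$.

(ii) The hub $b$ can be an intermediate stop for $a$ only if $\ell(a)\ge\ell(b)$ and exactly one of $a$ and its donor lies in the subtree of $b$. Fix $i\ge\ell(b)$. Layer $i$ is an interval of the list. Because it is in preorder, the subtree of $b$ divides it into at most three intervals, each wholly inside or wholly outside the subtree. These intervals have at most four boundaries.

If $a$ is in layer $i$ and can stop at $b$, then one of these boundaries lies between $a$ and its donor. For a given boundary, this confines $a$ to two blocks. Such hubs $a$ therefore have total mass at most $16\beta$. Summing over layers, intermediate stops contribute at most
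$$\sum_{i\ge\ell(b)}16\beta\,2^{-(i-\ell(b))/z}\le32z\beta .$$

A closed hub stands for at most two selected hubs, and each is the donor of at most two blocks. Last stops thus contribute at most $8\beta$. The total is at most $40z\beta=1/2$. □

### 6.2 Moving the Pivots

We have two imperfect supplies of pivots. The vectors $\bar x_a$ fill all but a $p_a$ fraction of each hub, but buying the remainder may be expensive. The sets $X_a$ leave only a cheap shortage, but it may affect the whole of a hub. For example, $X_a$ may miss one pivot set entirely. Fact C combines the good properties of the two.

**Lemma 7.** $Core(S)\lesssim P+\Lambda$.

**Proof:** Take the vectors $\bar x_a$ of Lemma 3(ii) for the current point. Choose an integer $N$ such that each $N\bar x_a$ is a sum of $N(1-p_a)$ incidence vectors of bases. Choose it also so that $Np_a$ times each route probability is an integer.

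Make $N$ copies of every hub and of every object. We define two matroids on the pairs (hub copy, object copy). In $\mathcal M_1$, each hub copy must receive copies of distinct objects forming an independent set of $\mathcal M$. In $\mathcal M_2$, each object copy may be used once. A pair costs the corresponding $\delta(e,a)$.

There are two natural common independent sets.

- The set $I$ gives the bases above to $N(1-p_a)$ copies of $a$, which we call *full*. It costs at most $N\Lambda$.
- The set $J$ gives $X_a$ to every copy of $a$. It costs at most $NP$.

Apply Fact C to obtain $I^*\subseteq I\cup J$, of cost at most $N(P+\Lambda)$. Every full copy still holds a basis. Every object copy used by $J$ is also used by $I^*$.

The *shortage* of a hub copy is $r$ minus the number of objects it holds. Weight each shortage by the radius of its hub. Under $J$, the weighted shortages sum to at most $NP/\gamma$. Suppose that $J$ gives a copy of $e$ to a copy of $a$, while $I^*$ gives it to a copy of $a'\ne a$. The latter pair belongs to $I$, and
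$$\rho(a)-\rho(a')\le\lambda(a,a')\le\kappa\big(\delta(e,a)+\delta(e,a')\big).$$
Any further object copies used by $I^*$ only reduce shortages. The weighted shortages under $I^*$ therefore sum to at most
$$NP/\gamma+\kappa N(P+\Lambda)\lesssim N(P+\Lambda).\tag{3}$$

Distribute the $Np_a$ non-full copies of each open hub $a$ among its routes, in proportion to their probabilities. By Lemma 6(ii), these routes make at most $N/2$ stops at any hub. Every hub has at least $N/2$ full copies, so each stop can be given its own full copy.

Consider a non-full copy with shortage $\sigma$ and route $w_0,\dots,w_t$. By the augmentation axiom, it can complete a basis with $\sigma$ objects from the reserved copy at $w_1$. That copy is now short by $\sigma$, and completes a basis from the reserved copy at $w_2$. Continuing in this way leaves the shortage at the closed hub $w_t$.

Each object copy moves at most once. Moving $e$ from $w_i$ to $w_{i-1}$ makes its cost at most $\kappa(\delta(e,w_i)+\delta(w_i,w_{i-1}))$. By Lemma 6(i) and (3), the total cost after all movements is $\lesssim N(P+\Lambda)$.

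Every copy of every open hub now holds a basis. Averaging over copies gives vectors $\hat x_a\in\mathcal B$ for $a\in S$, with $\sum_a\hat x_{ae}\le1$ and cost $\lesssim P+\Lambda$. By Fact B, $\hat x$ is a convex combination of common independent sets. Its coordinates sum to $r|S|$, so each of these sets is a family of disjoint bases. One of them costs no more than $\hat x$. □

### 6.3 Termination and Approximation Ratio

**Proof of Theorem 1:** Compute the sites of Lemma 1. For a guess $\Gamma$, run the ellipsoid method with the following oracle.

1. If the query point violates (LP), return a violated constraint, using Fact B for the base polytopes.
2. Otherwise compute the hubs, the radii and the penalty solution. If (1) is violated, return it.
3. Otherwise accept the point and compute $S$ as in Section 5.

Every returned inequality has polynomial encoding length, and by Lemma 4 it holds at all integral points of (LP). After polynomially many queries, the method either accepts a point or certifies that the returned inequalities have no common solution [GLS88]. The latter is impossible if $\Gamma\ge\Phi$. When a point is accepted, Section 5.3 and Lemmas 3, 5 and 7 give $Near(S)+Core(S)\lesssim\Gamma$.

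Try $\Gamma=0$, then the least positive value of $\delta$ on $V$, and keep doubling. Since $\Phi\le2n\Delta$, after polynomially many guesses a point is accepted with $\Gamma\le2\Phi$. Lemma 2 turns $S$ into a feasible clustering with $DISP\lesssim OPT$. □

## 7 Discussion: Other SQL Aggregate Constraints

Overlapping pivot sets and summation constraints were left for future work in [THLN01], where finding a feasible solution with exactly $k$ clusters is noted to be NP-hard. For these lower-bound constraints with at most $k$ clusters, feasibility is trivial. Nevertheless, Theorem 1 cannot extend to them for k-means unless P = NP. Here, unlike in item 3 of Section 2, an object counts toward every pivot set that contains it. The proof uses three families of parallel lines, as in discrete tomography [GGP99].

**Theorem 2.** *For points in the Euclidean plane, $z=2$, and at most $k$ clusters, it is NP-hard to approximate the optimum within $n^{1/4}$ under either of the following:*

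(a) *three existential constraints with threshold 1 and overlapping pivot sets;*

(b) *the single constraint that an attribute with values in $\{0,\dots,100\}$ sums to at least 100 in each cluster.*

**Proof:** We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [GJ79]. We are given three lists of $q$ positive integers, all at most $H=\mathrm{poly}(q)$. We must group them into triples $(a,b,t)$, with one entry from each list and $a+b=t$.

In the square $[0,H]^2$, draw a segment for each distinct value in each list: $x=a$ (class 1), $y=b$ (class 2), and $x+y=t$ (class 3). The *multiplicity* of a segment is the number of occurrences of its value. Also draw a serpentine grid path through all integer points of the square (class 0).

Let $Q$ be a large integer. Place *posts* on the path at spacing $1/Q$, starting at an integer point. On a class-$i$ segment, place posts where $x\equiv i/(4Q)\pmod{1/Q}$, using $y$ in place of $x$ for class 1. Any two posts are at least $1/(4Q)$ apart. Let $k=O(H^2Q)$ be the number of posts.

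The *type* of an object is the set of indices of the pivot sets containing it. We place objects as follows.

- Every post receives $Q^2$ objects of type $\emptyset$.
- Every post of class $i\ge1$ receives one object of type $\{i\}$ and one of type $\{1,2,3\}\setminus\{i\}$.
- The first post of a class-$i$ segment receives as many extra objects of type $\{i\}$ as the segment's multiplicity.
- Every class-0 post, except the first $q$, receives one object of type $\{1,2,3\}$.

Each pivot set has exactly $k$ members, and $n=O(H^2Q^3)$.

Suppose that the matching exists. Put a representative at every post. For each triple $(a,b,t)$, choose a separate class-0 post within $O(q/Q)$ of $(a,b)$. It will take a singleton-type object from each of the three segments. Match the singletons on each segment, in order, to the posts that need them. Likewise match the objects of type $\{1,2,3\}$, in order along the path, to the unchosen class-0 posts. Only $O(k)$ objects move, each by $O(q/Q)$. So $DISP=O(H^2q^2/Q)$.

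Conversely, suppose that $DISP<1/100$. Each post has a representative at distance less than $1/(8Q)$, since otherwise its objects cost at least $1/64$. There are thus exactly $k$ clusters, and each has exactly one member of each pivot set. The pivots of a cluster are therefore a single object of type $\{1,2,3\}$, a complementary pair, or three singletons.

Every cluster has diameter less than $1/5$, so a complementary pair comes from one segment. The number of singletons that a segment contributes to three-singleton clusters therefore equals its multiplicity. The segments of such a cluster satisfy $|a+b-t|<2/5$, so $a+b=t$. These clusters give the matching.

The gap is $\Omega(Q/(H^2q^2))$. It exceeds $n^{1/4}$ when $Q$ is a sufficiently large polynomial in $q$. This proves (a).

For (b), give the indices $1,2,3$ the values $30,32,38$, and give each object the sum of the values in its type. The total is $100k$, so $k$ feasible clusters must each have sum exactly 100. The only ways to obtain 100 from the values $30,32,38,62,68,70,100$ are the three patterns above. The same argument applies. □

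## 8 Conclusions

When at most $k$ clusters are required, any number of existential constraints with disjoint or nested pivot sets can be enforced exactly, at a cost within an absolute constant of the optimum. This holds for k-median and k-means in every metric, and it extends to any requirement that clusters span a matroid. For k-means, three overlapping pivot sets already rule out such a result unless P = NP.

Our constants are large and the algorithm uses the ellipsoid method, so a practical version remains to be found. Our rounding also closes a constant factor more hubs than the relaxation does, and so does not control the number of clusters from below. We leave open whether an absolute constant is possible with exactly $k$ clusters.

## References

[AS12] S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. In *WAOA'12*.

[AS21] A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for k-median and k-means. In *STACS'21*; arXiv:2009.03078.

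[ASS14] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. In *FOCS'14*.

[BBD00] P. Bradley, K. Bennett, and A. Demiriz. Constrained k-means clustering. MSR-TR-2000-65, 2000.

[BCFN19] S. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. In *NeurIPS'19*.

[BFS21] S. Bandyapadhyay, F. Fomin, and K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. In *ICALP'21*.

[CFLP00] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA'00*.

[CGTS99] M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the k-median problem. In *STOC'99*.

[CMS20] T. Chu, G. Miller, and D. Sheehy. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. In *SODA'20*.

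[DL26] H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

[DMV22] Z. Dai, Y. Makarychev, and A. Vakilian. Fair representation clustering with several protected classes. arXiv:2202.01391, 2022.

[GGP99] R. Gardner, P. Gritzmann, and D. Prangenberg. On the computational complexity of reconstructing lattice sets from their X-rays. *Discrete Mathematics*, 202, 1999.

[GJ79] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GMM00] S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. In *FOCS'00*.

[GT08] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[KL73] S. Kundu and E. Lawler. A matroid generalization of a theorem of Mendelsohn and Dulmage. *Discrete Mathematics*, 4:159–163, 1973.

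[KM00] D. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *FOCS'00*.

[Li19] S. Li. On facility location with general lower bounds. In *SODA'19*.

[RS18] C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *ICALP'18*.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Svi10] Z. Svitkina. Lower-bounded facility location. *ACM Transactions on Algorithms*, 6(4), 2010.

[THLN01] A. K. H. Tung, J. Han, L. V. S. Lakshmanan, and R. T. Ng. Constraint-based clustering in large databases. In *ICDT'01*.
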